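# The Duality Gap of Deep ReLU Networks Is a Sample Complexity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a standard deep network with weight decay can have a nonzero duality gap, and the convex dual is equivalent to training a network with parallel branches. We show that this gap governs generalization. Let $P$ and $D$ be the population primal and dual values. For every regression task whose inputs can be told apart by a few high-variance directions, optimally trained standard ReLU networks need about $P^2$ samples, and parallel networks need about $D^2$. We then compute the gap. For a linear task in dimension $d$, standard $L$-layer networks need $\tilde\Theta(d^L)$ samples, however the weight decay is tuned, while parallel networks need $\tilde\Theta(d^2)$. On power-law data we determine the exponents of both learning curves. The standard exponent decays like $1/L$, and the parallel exponent does not depend on depth. The separation is exponential at a depth proportional to $d$, and a polynomial separation holds for scalar outputs at every depth $L\ge3$.

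## 1 Introduction

Deep networks usually have enough parameters to fit their training data in many ways. A common explanation of their generalization is that training favors small weights. This makes the global minimizers of the weight-decay objective a central object of study, although the objective is non-convex.

Convex duality describes these minimizers exactly for two-layer networks (Pilanci & Ergen, 2020). Wang, Ergen & Pilanci (2023) showed that depth changes the picture. Standard deep linear networks have a duality gap, and the bi-dual of a standard network is a parallel network. With a suitable regularizer, parallel linear and ReLU networks have zero gap at every depth. Parallel networks were studied earlier by Haeffele & Vidal (2017) and by Ergen & Pilanci (2021), who conjectured that weight decay may be the wrong regularizer for deep ReLU networks. Convexity and non-convexity of norm-bounded network classes are studied by Neyshabur et al. (2015) and Ongie & Parhi (2026). These results leave open whether a standard network or its convex relaxation learns from fewer samples.

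The closest statistical result is that of Parkinson et al. (2024), who separate the sample complexities of norm-regularized networks of depths two and three. We use their strategy of comparing the cost of memorizing a sample with the cost of approximating the target. Jacot (2023) showed that very deep networks with weight decay can fit a fixed sample through a bottleneck whose rank is too small. That mechanism underlies our examples with vector outputs. We compare architectures of the same depth, and obtain upper and lower bounds that match up to logarithms.

### 1.1 Contributions

- For arbitrary targets on separated inputs, **the ratio of the standard and parallel sample complexities is the square of the duality gap**, up to logarithms and a constant factor in the accuracy.
- **Weight decay has a curse of output dimension.** Every such task whose labels take $H$ nats to describe requires $\tilde\Omega(H^L)$ samples for standard networks.
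- For linear targets we find **sharp sample thresholds and scaling exponents**. Each layer shared between the branches multiplies the threshold by $d$.
- For **scalar outputs**, we give a polynomial separation at every depth $L\geq3$. Sharing only the first layer already causes it.

Table 1 lists the results.

| task | quantity | parallel | standard |
|---|---|---|---|
| any target, separated inputs | samples | $\tilde\Theta(D^2)$ | $\tilde\Theta(P^2)$ |
| whitening a $1/j$ spectrum | samples | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^L)$ |
| identity map, $1/j^2$ spectrum | test risk | $\tilde\Theta(N^{-1/3})$ | $\tilde\Theta(N^{-1/(L+1)})$ |
| identity map, depth $\lfloor c_1d\rfloor$ | samples | $\tilde O(d^3)$ | $e^{\Omega(d)}$ |
| scalar sum of $n$ terms | samples | $\tilde O(n^2)$ | $\tilde\Omega(n^{5/2})$ |

*Table 1: Learning with $L$-layer ReLU networks of unrestricted width. The lower bounds hold for every regularization strength.*

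### 1.2 Notations

We write $(z)_+=\max\{z,0\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The Schatten quasi-norm is $\|W\|_{S_r}=(\sum_i\sigma_i(W)^r)^{1/r}$.

The sample consists of $N\ge3$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R^K$. Throughout,
$$\mathbb E\|y\|^2\le1,\qquad \mathbb E\|x\|^2\le1,\qquad \mathbb E e^{\|x\|^2/4}\le2 .$$
The risk is $\mathcal R(f)=\mathbb E\|f(x)-y\|^2$. Hats, as in $\hat{\mathcal R}$ and $\hat{\mathbb E}$, denote sample averages. The constants $c,C>0$ are absolute unless stated otherwise. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors at fixed depth and accuracy.

### 1.3 Motivations and Background

For a deep linear network fitted to data $(X,Y)$, Wang et al. (2023) computed the normalized primal and dual values
$$P=\|X^\dagger Y\|_{S_{2/L}},\qquad D=\|X^\dagger Y\|_{S_1}.$$
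The ratio can be as large as $d^{L/2-1}$. Nevertheless, the same predictor $X^\dagger Y$ is optimal for both architectures, so the gap has no effect on what is learned. A ReLU network has another option, which is to memorize the sample nonlinearly. This leads to two questions.

*Does the duality gap change what a deep ReLU network learns?*

*If so, how many samples does it cost?*

### 1.4 Organization

Section 2 defines the architectures and states the main result. Section 3 relates sample complexity to the primal and dual values. Sections 4 and 5 treat vector and scalar outputs. All proofs are in the appendices.

## 2 Standard networks, parallel networks and the stairs between them

Fix $L\ge3$ and $p\in\{2,\dots,L\}$. A network of *type $p$* has a shared trunk of $p-2$ layers, followed by branches of $k=L-p+2$ layers each:
$$\phi(x)=(W_{p-2}\cdots(W_1x)_+\cdots)_+,\qquad f_\theta(x)=\sum_jW_{L,j}\big(W_{L-1,j}\cdots(W_{p-1,j}\phi(x))_+\cdots\big)_+ .$$
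Each $W_{L-1,j}$ is a row and each $W_{L,j}$ is a column. The widths and the number of branches are finite but unrestricted. The regularizer is
$$\Omega_p(\theta)=\sum_{l\le p-2}\|W_l\|_F^2+\frac2k\sum_j\sum_{l\ge p-1}\|W_{l,j}\|_F^{k}.$$

Type $L$ is the **standard network with ordinary weight decay**. Type $2$, where $\phi(x)=x$, is the **parallel network with the $L$-th power regularizer** of Wang et al. (2023). The intermediate types are ReLU versions of the "stairs" in their Appendix D.

Define the cost of a network and of a function by
$$\mathsf c(\theta)=\prod_{l\le p-2}\|W_l\|_F\sum_j\prod_{l\ge p-1}\|W_{l,j}\|_F,\qquad \|f\|_{(p)}=\inf\{\mathsf c(\theta):\theta\text{ has type }p,\ f_\theta=f\}.$$
Let $\mathcal V$ be the set of scalar functions $(W_{L-1}\cdots(W_1x)_+\cdots)_+$ with all $\|W_l\|_F\le1$.

**Proposition 1.**

(a) The infimum of $\Omega_p(\theta)$ subject to $f_\theta=f$ is $p\|f\|_{(p)}^{2/p}$.

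(b) $\|f+g\|_{(p)}^{2/p}\le\|f\|_{(p)}^{2/p}+\|g\|_{(p)}^{2/p}$.

(c) $\|f\|_{(2)}\le\dots\le\|f\|_{(L)}\le\prod_{l=1}^L\|W_l\|_F$ for every standard network computing $f$.

(d) $f_\theta=\sum_jv_jc_j$ with $v_j\in\mathcal V$, $c_j\in\mathbb R^K$ and $\sum_j\|c_j\|=\mathsf c(\theta)$. If $p\ge3$, the $v_j$ have a common first layer.

(e) $f_\theta$ is a composition of 1-Lipschitz maps and of $p$ linear maps whose Frobenius norms have product $\mathsf c(\theta)$.

For $\beta>0$, a *$\beta$-solution* is a network whose objective $\hat{\mathcal R}(f_\theta)+\beta\Omega_p(\theta)$ is at most twice the infimum. A *$0$-solution* is an interpolant whose regularizer is at most twice the infimum over interpolants. A *solution* is a $\beta$-solution for some $\beta\ge0$, which may depend on the sample. In particular, the global minimizers of a standard network of width at least $N(N+1)$ are solutions (Jacot et al., 2022).

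The population version of the minimum norm problem is
$$P_p(\varepsilon)=\inf\Big\{M\geq 0:\ \inf_{\|f\|_{(p)}\le M}\mathcal R(f)\le\varepsilon^2\Big\}.$$
We put $P(\varepsilon)=P_L(\varepsilon)$ and $D(\varepsilon)=P_2(\varepsilon)$. The second value is the dual of the first.

**Proposition 2.** With $\Lambda$ ranging over square-integrable $\mathbb R^K$-valued functions of $(x,y)$,
$$D(\varepsilon)=\sup_\Lambda\ \mathbb E\langle\Lambda,y\rangle-\varepsilon\|\Lambda\|_{L^2}\quad\text{s.t.}\quad\sup_{v\in\mathcal V}\|\mathbb E[v(x)\Lambda]\|\le1 .$$

For an empirical distribution and $\varepsilon=0$, this is the dual problem of Wang et al. (2023) at unit scale and unrestricted width. We call $P(\varepsilon)/D(\varepsilon)$ the *duality gap*.

**Theorem 1 (main result).** Fix the depth $L\ge3$ and the accuracy. On separated inputs, standard networks need $\tilde\Theta(P^2)$ samples and parallel networks need $\tilde\Theta(D^2)$. Here the upper and lower bounds refer to accuracies that differ by an absolute constant factor. The ratio of the two sample sizes is $\tilde\Theta(d^{L-2})$ for a linear task in dimension $d$, and $\tilde\Omega(\sqrt n)$ for a scalar task with $n$ terms.

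Theorems 2, 4 and 7 give the precise statements.

## 3 Sample complexity for general targets

**Definition 1.** The sample is *$(\kappa,q)$-separated* if there are $B\in\mathbb R^{q\times d}$ and $\delta\in(0,1]$ such that
$$\|B\|_F\le\kappa\delta,\qquad\|Bx_i\|\ge1,\qquad|\cos\angle(Bx_i,Bx_j)|\le1-\delta\quad(i\ne j).$$
We then set $\Gamma=C_1\kappa(2q)^{L/2-1}\log N$, where $C_1$ is a sufficiently large absolute constant.

By *separated inputs* we mean that this holds with high probability for polylogarithmic $\kappa$ and $q$, at the sample sizes considered. Examples are the power-law inputs of Section 4.2 with exponent at least one, and any input distribution to which a unit vector of $O(\log N)$ random signs is appended.

Separated samples are cheap to memorize for every architecture.

**Proposition 3.** On a $(\kappa,q)$-separated sample, any values $t_1,\dots,t_N\in\mathbb R^K$ are interpolated by a standard network $h$ with $\|h\|_{(L)}\le\Gamma(\sum_i\|t_i\|^2)^{1/2}$.

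The complementary uniform bound has no dependence on the widths or on either dimension. Independence of $K$ is needed for the sharp exponents in Section 4.

**Proposition 4.** With probability at least $0.99$, every network $f$ satisfies
$$\mathbb E\|f(x)\|^2\le2\hat{\mathbb E}\|f(x)\|^2+\frac{CL\log^4N}{N}\|f\|_{(2)}^2 .$$

**Theorem 2.** Let $2\le p\le L$ and $\varepsilon>0$. Each statement holds with probability at least $0.98$.

(a) If the sample is $(\kappa,q)$-separated and $N<P_p(\varepsilon)^2/(100\cdot4^p\Gamma^2)$, then every solution of type $p$ has risk greater than $\varepsilon^2$.

(b) Fix $M>P_p(\varepsilon)$ and $\beta=\varepsilon^2/(pM^{2/p})$. If $N/\log^4N\ge402^pLM^2/\varepsilon^2$, then every $\beta$-solution of type $p$ has risk at most $C\varepsilon^2$.

The gap is at most polynomial at a fixed depth.

**Proposition 5.** $D(\varepsilon)\le P(\varepsilon)$ and $P(2\varepsilon)\le D(\varepsilon)\big(1+D(\varepsilon)^2/\varepsilon^2\big)^{L/2-1}$.

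Thus, on separated inputs and up to a constant factor in accuracy, whatever standard networks learn from $N$ samples, parallel networks learn from $\tilde O(N)$. Whatever parallel networks learn from $N$ samples, standard networks learn from $\tilde O(N^{L-1})$. The next section shows that an exponent linear in $L$ is necessary.

## 4 Networks with vector outputs

### 4.1 A lower bound for every task

Let $\Delta(H)$ be the infimum of $(\mathbb E\operatorname{dist}(y,\mathcal C)^2)^{1/2}$ over sets $\mathcal C\subset\mathbb R^K$ with at most $e^H$ points. This is the error of the best description of the label in $H$ nats.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. If $\|x\|\le1$ and $\Delta(H)\ge2\varepsilon$, then
$$P_p(\varepsilon)\ge\varepsilon\Big(\frac{H}{C_0p}\Big)^{p/2}.$$

By Theorem 2, standard networks then need $\tilde\Omega(H^L)$ samples on separated inputs, however simple the relation between $x$ and $y$ is.

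### 4.2 Linear targets

Let $\xi$ be uniform on $\{\pm1\}^d$. For $a,b\ge0$, define
$$x_j=\sqrt{\lambda_j}\,\xi_j,\quad y_j=\sqrt{\mu_j}\,\xi_j,\qquad\lambda_j=\frac{j^{-a}}{Z_a},\quad\mu_j=\frac{j^{-b}}{Z_b},\quad Z_a=\sum_{j\le d}j^{-a}. \tag{1}$$
Then $\|x\|=\|y\|=1$ and $y=W^*x$, where $W^*=\operatorname{diag}(\sqrt{\mu_j/\lambda_j})$. The task is whitening when $b=0$ and the identity map when $b=a$. In the next two theorems, constants may depend on $L,a,b,\varepsilon$.

**Theorem 4.** Let $b=0$, $a\geq0$, $0<\varepsilon<1$ and $2\le p\le L$. For large $d$,
$$P_p(\varepsilon)^2\asymp\|W^*\|_{S_{2/p}}^2\asymp Z_a\,d^{\,p+a-1}.$$
Moreover, each statement holds with probability at least $0.9$.

(a) If $N\le d^{\,p+a-1}/\log^Cd$, every solution of type $p$ has risk greater than $\varepsilon^2$.

(b) Every $0$-solution of type $p$ has risk at most $CZ_a\,d^{\,p+a-1}\log^4N/N$.

For $a\ge1$ we have $Z_a=O(\log d)$, so the bounds match. The sample threshold of the ReLU network is then the square of the Schatten quasi-norm from the linear theory. For $a=1$, the thresholds form the stairs $d^2,d^3,\dots,d^L$. Since $\varepsilon$ can be close to one, a network below its threshold does essentially no better than predicting zero.

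**Theorem 5.** Let $a>1$, $1<b<a+2$, $2\le p\le L$ and $d\ge N$, with $N$ large. Put
$$\alpha_p=\frac{b-1}{p+a-1}.$$
With probability at least $0.9$, every solution of type $p$ has risk at least $N^{-\alpha_p}/\log^CN$, and every $0$-solution has risk at most $N^{-\alpha_p}\log^CN$.

When the depth grows with the dimension, the separation becomes exponential.

**Theorem 6.** There are absolute constants $c_1,c_2>0$ with the following property. Let $x=y=\xi/\sqrt d$ and $L=\lfloor c_1d\rfloor$, with $d$ large. Each statement holds with probability at least $0.9$.

(a) If $N\le e^{c_2d}$, every standard solution has risk at least $1/2$.

(b) Every parallel $0$-solution has risk at most $Cd^3\log^4N/N$.

## 5 Networks with scalar outputs

A scalar label can pass through a single neuron, so Theorem 3 gives no separation. We use a different effect: a shared first layer must divide its norm among many independent features.

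Let $q=\lceil100\log n\rceil$. Let $G=(u_1,v_1,\dots,u_n,v_n)$ consist of independent standard Gaussian vectors in $\mathbb R^q$, and let $\zeta$ be an independent uniform element of $\{\pm1\}^q$. Define
$$x=\frac1{\sqrt3}\Big(1,\ \frac\zeta{\sqrt q},\ \frac G{\sqrt{2qn}}\Big),\qquad y=\frac1{\sqrt n}\sum_{j=1}^n\sin\langle u_j,v_j\rangle. \tag{2}$$

**Theorem 7.** Fix $L\ge3$ and let constants depend on $L$. For large $n$, every $0<\varepsilon<1$ and every $3\le p\le L$,
$$D(\varepsilon)\le n(q/\varepsilon)^C,\qquad P_p(1/4)\ge c\,n^{5/4}.$$
Suppose that $n^2\log^Cn\le N\le n^{5/2}/\log^Cn$. With probability at least $0.9$, every parallel $0$-solution has risk at most $1/\log n$, while every solution of type $p\ge3$ has risk greater than $1/16$.

No fixed dual variable can prove the bound on $P_p$, because it would also bound $D$. The proof builds a dual variable that depends on the shared first layer.

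## 6 Conclusion

On separated inputs, the duality gap of a deep ReLU network measures how many more samples it needs than its convex relaxation. The relaxation is never worse by more than logarithmic factors at fixed depth and comparable accuracy. It can be better by a factor of $d^{L-2}$ on a linear task.

Our results concern networks that are within a factor two of the global optimum. They do not cover other points that gradient descent may reach. They do imply that a standard network which generalizes below our thresholds is not nearly optimal for any weight-decay objective.

Three exponents remain undetermined. For isotropic inputs, the two bounds of Theorem 4 differ by a factor $d$. The worst-case overhead of standard networks lies between $N^{L/2}$ and $N^{L-1}$. We also do not know whether $5/2$ is sharp in Theorem 7.

## A Proofs for the primal and dual problems

### A.1 Proof of Proposition 1

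Let $s_j=\prod_{l\ge p-1}\|W_{l,j}\|_F$ and $S=\sum_js_j$. Branches with $s_j=0$ can be deleted, and the case $\mathsf c(\theta)=0$ is trivial. By homogeneity of the ReLU, positive factors can be moved between layers without changing $f_\theta$ or $\mathsf c(\theta)$.

(a) Two applications of the AM–GM inequality give
$$\Omega_p(\theta)\ge\sum_{l\le p-2}\|W_l\|_F^2+S+S\ge p\,\mathsf c(\theta)^{2/p}.$$
Equality holds after rescaling so that $\|W_l\|_F^2=S$ in the trunk and the norms within each branch are equal.

(b) Run the two trunks side by side, using stacked first layers and block-diagonal later layers, and keep the branches of both networks. The functions add and the regularizers add. Now use (a).

(c) Copying the last trunk layer into every branch lowers the type by one and preserves the cost. The last inequality is Cauchy–Schwarz, applied to the rows of $W_{L-1}$ and the columns of $W_L$.

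(d) Normalize every matrix except the $W_{L,j}$ to have norm one.

(e) In branch $j$, give the first and last matrices norm $\sqrt{s_j}$ and the others norm one. The stacked first matrices have Frobenius norm $\sqrt S$, and so do the concatenated last matrices. The map between them is 1-Lipschitz on each block, hence 1-Lipschitz. The trunk supplies the other $p-2$ linear maps. ∎

### A.2 Proof of Proposition 2

The set $\mathcal K=\{f:\|f\|_{(2)}\le1\}$ is convex. By Proposition 1(d), its support function in $L^2$ is $s(\Lambda)=\sup_{v\in\mathcal V}\|\mathbb E[v\Lambda]\|$. The formula for the distance to a convex set in a Hilbert space gives
$$\operatorname{dist}(y,M\mathcal K)=\sup_{\|\Lambda\|_{L^2}\le1}\big(\mathbb E\langle\Lambda,y\rangle-Ms(\Lambda)\big).$$
This is at most $\varepsilon$ if and only if $\mathbb E\langle\Lambda,y\rangle-\varepsilon\|\Lambda\|_{L^2}\le Ms(\Lambda)$ for all $\Lambda$. By homogeneity, the infimum of such $M$ is the stated supremum. ∎

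## B Proofs of main results for general targets

### B.1 Proof of Proposition 3

For scalar labels and two layers, memorization at cost about $\sqrt N$ is due to Bubeck et al. (2020). We use a Hadamard-power eigenvalue bound, as in Oymak & Soltanolkotabi (2020).

Let $z_i=Bx_i$ and $\rho_{ij}=\cos\angle(z_i,z_j)$. For a standard Gaussian $g\in\mathbb R^q$, the formula of Cho & Saul (2009) reads
$$\mathbf K_{ij}:=\mathbb E\,\langle g,z_i\rangle_+\langle g,z_j\rangle_+=\|z_i\|\|z_j\|\psi(\rho_{ij}),\qquad\psi(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\frac\pi2+\arcsin\rho)}{2\pi}.$$
We have $\psi(0),\psi'(0)>0$ and $\psi''(\rho)=(2\pi)^{-1}(1-\rho^2)^{-1/2}$. So the Taylor coefficients $\psi_r$ are nonnegative, and $\psi_r\ge cr^{-5/2}$ for even $r\ge2$.

Every matrix $(\rho_{ij}^r)$ is positive semidefinite. For $r\ge r_0=\lceil\log(2N)/\delta\rceil$, its off-diagonal entries have modulus at most $1/(2N)$, so it is at least $I/2$. Since $\|z_i\|\geq1$, it follows that $\mathbf K\succeq cr_0^{-3/2}I$.

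Let $Q\in\mathbb R^{m\times q}$ have independent $\mathcal N(0,1/m)$ entries, and let $A$ have columns $(Qz_i)_+$. By the law of large numbers, some $m$ and some realization satisfy $\|Q\|_F^2\le2q$ and $A^TA\succeq\mathbf K/2$. With $T=[t_1,\dots,t_N]$, take
$$W_1=\begin{bmatrix}B\\-B\end{bmatrix},\qquad W_l=I_{2q}\ \ (2\le l\le L-2),\qquad W_{L-1}=[Q,\,-Q],\qquad W_L=TA^\dagger.$$
The last hidden layer on the sample is $A$, which has full column rank. Hence the network interpolates. Its product of Frobenius norms is at most
$$C\|B\|_F(2q)^{L/2-1}r_0^{3/4}\|T\|_F\le\Gamma\|T\|_F .$$
Apply Proposition 1(c). ∎

### B.2 Proof of Proposition 4

For a class $\mathcal H$ of real functions on the unit ball and independent random signs $\sigma_i$, put
$$\mathfrak R_N(\mathcal H)=\sup_{x_1,\dots,x_N}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_i\sigma_ih(x_i)\Big|.$$
We use three published facts.

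1. Scalar depth-$L$ ReLU networks with all Frobenius norms at most one have $\mathfrak R_N\le(\sqrt{2L\log2}+1)/\sqrt N$, at every width (Golowich et al., 2018, Theorem 1). This applies to $\mathcal V$, and hence to $\mathcal U=\operatorname{conv}(\pm\mathcal V)$.
2. Composing a class with a 1-Lipschitz function that vanishes at zero at most doubles $\mathfrak R_N$ (Ledoux & Talagrand, 1991, Theorem 4.12).
3. If $|h|\le1$ for all $h\in\mathcal H$, then with probability at least $0.99$ all $h\in\mathcal H$ satisfy
$$\mathbb Eh^2\le2\hat{\mathbb E}h^2+C\big(\mathfrak R_N(\mathcal H)^2\log^3N+1/N\big).$$
This is Theorem 1 of Srebro et al. (2010) for the loss $t^2$, followed by AM–GM.

Let $\mathcal H$ consist of the functions $\|f(\cdot)\|$, where $f=\sum_jv_jc_j$, $v_j\in\mathcal V$ and $\sum_j\|c_j\|\le1$. For a standard Gaussian $g\in\mathbb R^K$,
$$\|f(x)\|=\sqrt{\pi/2}\;\mathbb E_g|\langle g,f(x)\rangle|.$$
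The function $\langle g,f\rangle$ belongs to $w(g)\,\mathcal U$, where $w(g)=\sum_j|\langle g,c_j\rangle|$ and $\sqrt{\pi/2}\,\mathbb Ew(g)\le1$. Therefore
$$\Big|\sum_i\sigma_i\|f(x_i)\|\Big|\le\sup_{u\in\mathcal U}\Big|\sum_i\sigma_i|u(x_i)|\Big|.$$
Facts 1 and 2 give $\mathfrak R_N(\mathcal H)\le C\sqrt{L/N}$.

Put $T^2=8\log N$ and $\bar x=x\mathbf 1\{\|x\|\le T\}/T$. Every $h\in\mathcal H$ is positively homogeneous and satisfies $h(x)\le\|x\|$. Thus
$$\mathbb Eh(x)^2\le T^2\mathbb Eh(\bar x)^2+\mathbb E\|x\|^2\mathbf 1\{\|x\|>T\},\qquad T^2\hat{\mathbb E}h(\bar x)^2\le\hat{\mathbb E}h(x)^2 .$$
The exponential moment assumption bounds the tail term by $16/N$. Apply Fact 3 to $\bar x$, and then rescale $f$. ∎

### B.3 Proof of Theorem 2

**Lemma 1.** Fix a network $g$. With probability at least $0.98$, both statements below hold.

(i) Every network $f$ satisfies
$$\mathcal R(f)\le C\Big[\mathcal R(g)+\hat{\mathcal R}(f)+\frac{L\log^4N}{N}\big(\|f\|_{(2)}^2+\|g\|_{(2)}^2\big)\Big].$$

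(ii) If the sample is $(\kappa,q)$-separated, every solution $\hat f$ of any type $p$ satisfies
$$\|\hat f\|_{(p)}\le2^p\max\big\{\|g\|_{(p)},\ 10\,\Gamma\sqrt{N\mathcal R(g)}\big\}.$$
If $\mathcal R(g)=0$, the bound $\|\hat f\|_{(p)}\le2^p\|g\|_{(p)}$ holds without separation.

*Proof.* By Markov's inequality, $\hat{\mathcal R}(g)\le100\mathcal R(g)$ with probability at least $0.99$. Intersect this event with that of Proposition 4.

For (i), use $\mathcal R(f)\le2\mathcal R(g)+2\mathbb E\|f-g\|^2$. Apply Proposition 4 to $f-g$, noting that $\hat{\mathbb E}\|f-g\|^2\le2\hat{\mathcal R}(f)+2\hat{\mathcal R}(g)$.

For (ii), let $h$ interpolate the residuals $y_i-g(x_i)$ as in Proposition 3, with $h=0$ if they all vanish. Then $\|h\|_{(p)}\le10\Gamma\sqrt{N\mathcal R(g)}$, and $g+h$ has zero training loss. For every $\beta\geq0$, the definition of a solution and Proposition 1(a,b) give
$$\|\hat f\|_{(p)}^{2/p}\le2\|g+h\|_{(p)}^{2/p}\le4\max\{\|g\|_{(p)},\|h\|_{(p)}\}^{2/p}.\qquad∎$$

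For Theorem 2(a), take $g=0$ in (ii). Every solution has cost at most $10\cdot2^p\Gamma\sqrt N<P_p(\varepsilon)$, so its risk exceeds $\varepsilon^2$.

For Theorem 2(b), choose $g$ with $\|g\|_{(p)}\le M$ and $\mathcal R(g)\le2\varepsilon^2$. On the event in the proof of Lemma 1, the infimum of the objective is at most $\hat{\mathcal R}(g)+\beta pM^{2/p}\le201\varepsilon^2$. Hence every $\beta$-solution has $\hat{\mathcal R}(\hat f)\le402\varepsilon^2$ and $\|\hat f\|_{(p)}^2\le402^pM^2$. Apply (i). ∎

### B.4 Proof of Proposition 5

The first inequality follows from Proposition 1(c). For the second, we use Maurey's sampling argument (Pisier, 1981).

Given $M>D(\varepsilon)$, choose $f=\sum_jv_jc_j$ with $S=\sum_j\|c_j\|\le M$ and $\mathcal R(f)\le2\varepsilon^2$. We may assume $S>0$. Draw the function $Sv_jc_j/\|c_j\|$ with probability $\|c_j\|/S$, and average $k=\lceil M^2/\varepsilon^2\rceil$ independent draws. The expected risk is at most $\mathcal R(f)+M^2/k\le3\varepsilon^2$.

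Each of the $k$ summands is a standard network of cost at most $M/k$. By Proposition 1(b), the average has standard cost at most $Mk^{L/2-1}$. Let $M\downarrow D(\varepsilon)$. ∎

## C Proofs of main results for vector outputs

### C.1 Proof of Theorem 3

The following lemma adapts the multiplicativity of entropy numbers (Carl & Stephani, 1990) to networks.

**Lemma 2.** Let $\theta$ have type $p$, and let $H>0$. The image under $f_\theta$ of a ball of radius $\tau$ is covered by at most $e^H$ balls of radius $\tau\,\mathsf c(\theta)(C_0p/H)^{p/2}$.

*Proof.* Sudakov's inequality states that a bounded set $T$ is covered by at most $\exp(C_0w(T)^2/r^2)$ balls of radius $r$. Here $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$ for a standard Gaussian $g$ (Ledoux & Talagrand, 1991, Theorem 3.18).

The image of the unit ball under a matrix $W$ has $w(T)=\mathbb E\|W^Tg\|\le\|W\|_F$. So, for any $k>0$, $W$ maps a ball of radius $r$ into at most $e^{C_0k}$ balls of radius $r\|W\|_F/\sqrt k$. A 1-Lipschitz map sends a ball into one ball of the same radius. Apply these two facts along the composition in Proposition 1(e), with $k=H/(C_0p)$. ∎

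Let $\mathcal C$ be the set of centers for the unit ball. The triangle inequality in $L^2$ gives
$$\Delta(H)\le\sqrt{\mathcal R(f_\theta)}+\mathsf c(\theta)(C_0p/H)^{p/2}.$$
Theorem 3 follows. ∎

### C.2 Estimates for the linear model

**Lemma 3.** In model (1), let $1\le r\le d$.

(a) The map $g_r$ that keeps the first $r$ coordinates of $W^*x$ satisfies
$$\mathcal R(g_r)=\sum_{j>r}\mu_j,\qquad\|g_r\|_{(p)}\le\Big(2\sum_{j\le r}(\mu_j/\lambda_j)^{1/p}\Big)^{p/2}.$$

(b) For every network $f$, integer $0\le t\le d$ and $H>0$,
$$\sqrt{\mathcal R(f)}\ge\sqrt{\mu_r(r-4t-4H-2)_+}-\|f\|_{(p)}\Big(\frac{C_0p}H\Big)^{p/2}\Big(\sum_{j>t}\lambda_j\Big)^{1/2}.$$

(c) If $q=\lceil16\log(10N)\rceil\le d$, the sample is $(2\lambda_q^{-1/2},q)$-separated with probability at least $0.99$.

*Proof.* (a) Write $x_j=(x_j)_+-(-x_j)_+$. This expresses $g_r$ as a sum of width-one networks, two of cost $\sqrt{\mu_j/\lambda_j}$ for each $j\le r$. Apply Proposition 1(b).

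(b) Fixing the first $t$ signs covers the inputs by $2^t$ balls of radius $(\sum_{j>t}\lambda_j)^{1/2}$. Apply Lemma 2 to each ball. As in Section C.1, it suffices to show that every set $\mathcal C$ of at most $e^{t+H}$ points satisfies
$$\mathbb E\operatorname{dist}(y,\mathcal C)^2\ge\mu_r(r-4t-4H-2).$$
Let $\xi'=(\xi_1,\dots,\xi_r)$. For $z\in\mathcal C$, choose a unit vector $u_z$ whose span contains $(z_j/\sqrt{\mu_j})_{j\le r}$. Since $\mu_j\ge\mu_r$ for $j\le r$,
$$\|y-z\|^2\ge\mu_r\big(r-\langle\xi',u_z\rangle^2\big).$$
For a standard Gaussian scalar $g$,
$$\mathbb Ee^{\langle\xi',u_z\rangle^2/4}=\mathbb Ee^{g\langle\xi',u_z\rangle/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
Jensen's inequality now gives $\mathbb E\max_z\langle\xi',u_z\rangle^2\le4\log(\sqrt2|\mathcal C|)\le4t+4H+2$.

(c) Choose $B$ so that $Bx=(\xi_1,\dots,\xi_q)/\sqrt q$. Then $\|Bx\|=1$ and $\|B\|_F^2\le1/\lambda_q$. By Hoeffding's inequality, some pair of samples has $|\cos|>1/2$ with probability at most $N^2e^{-q/8}\le0.01$. Take $\delta=1/2$. ∎

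We record a consequence of (b). Fix $0<\eta<1/9$, let $r\ge6/\eta$, and take $t=\lceil\eta r\rceil$ and $H=\eta r$. If $a>1$ or $r=d$, then $\sum_{j>t}\lambda_j\le Cr\lambda_r$. With $C$ depending on $a,p,\eta$, we obtain
$$\sqrt{\mathcal R(f)}\ge\sqrt{r\mu_r}\,\Big(\sqrt{1-9\eta}-C\|f\|_{(p)}\,r^{-p/2}\sqrt{\lambda_r/\mu_r}\Big). \tag{3}$$

### C.3 Proof of Theorem 4

Here $\mu_j=1/d$. Use (3) with $r=d$ and with $\eta$ so small that $\sqrt{1-9\eta}\ge(1+\varepsilon)/2$. Together with Lemma 3(a), this gives
$$c\,\frac{d^{p-1}}{\lambda_d}\le P_p(\varepsilon)^2\le\|g_d\|_{(p)}^2\le2^p\|W^*\|_{S_{2/p}}^2\le2^p\frac{d^{p-1}}{\lambda_d}.$$
Since $1/\lambda_d=Z_ad^a$, the first claim follows.

In (a), we have $q=O(\log d)$. Lemma 3(c) gives separation with $\Gamma^2\le Z_a\log^Cd$. Apply Theorem 2(a), in which the factors $Z_a$ cancel.

For (b), apply both parts of Lemma 1 with $g=g_d$, whose risk is zero. ∎

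### C.4 Proof of Theorem 5

Put $\gamma=p+a-b>0$ and $r=\lceil N^{1/(p+a-1)}\rceil$. Since $(a-b)/p>-1$, Lemma 3(a) gives
$$\|g_r\|_{(p)}^2\le Cr^\gamma,\qquad\mathcal R(g_r)\le Cr^{1-b}.$$
Also $r^{1-b}\asymp r^\gamma/N\asymp N^{-\alpha_p}$.

By Lemma 3(c), $\Gamma$ is polylogarithmic in $N$. Lemma 1(ii) with $g=g_r$ then shows that every solution has $\|\hat f\|_{(p)}^2\le r^\gamma\log^CN$. Lemma 1(i) gives the upper bound for $0$-solutions.

For the lower bound, apply (3) with $\eta=1/12$ at the index $s=\lceil r\log^{C'}N\rceil$. For large $N$ we have $s\le N\le d$. The subtracted term in (3) is at most $C\|\hat f\|_{(p)}s^{-\gamma/2}$, which is at most $1/4$ when $C'$ is large enough. Hence
$$\mathcal R(\hat f)\ge s\mu_s/16\ge N^{-\alpha_p}/\log^CN.\qquad∎$$

### C.5 Proof of Theorem 6

For (b), apply Lemma 1 to the identity map, which has zero risk and parallel cost at most $2d$.

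For (a), take $c_2<1/16$. With probability at least $0.99$, all pairs satisfy $|\langle x_i,x_j\rangle|\le1/2$. We claim that such a sample is $(Cd^3N^6,2)$-separated.

Let $Q\in\mathbb R^{2\times d}$ be standard Gaussian. Then $\det[Qx_i,Qx_j]$ is distributed as $(1-\langle x_i,x_j\rangle^2)^{1/2}$ times a $2\times2$ Gaussian determinant, which has density $e^{-|t|}/2$. By a union bound and Markov's inequality, some $Q$ satisfies
$$\|Q\|_F^2\le8d,\qquad|\det[Qx_i,Qx_j]|\ge1/(2N^2)\quad(i\ne j).$$
It follows that $\|Qx_i\|\ge1/(2N^2\sqrt{8d})$ and $|\sin\angle(Qx_i,Qx_j)|\ge1/(16dN^2)$. The claim holds with $B=2N^2\sqrt{8d}\,Q$ and $\delta=\frac12(16dN^2)^{-2}$.

Lemma 1(ii) with $g=0$ now gives $\|\hat f\|_{(L)}\le C4^Ld^3N^8$. Set $c_1=1/(1024C_0)$. Lemma 3(b) with $r=d$, $t=0$ and $H=d/16$ yields
$$\sqrt{\mathcal R(\hat f)}\ge0.8-8^{-L}\|\hat f\|_{(L)}\ge0.8-C2^{-L}d^3N^8 .$$
For small $c_2$ and large $d$, the right side is at least $3/4$. ∎

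## D Proof of the main result for scalar outputs

For $z=(u,v)\in\mathbb R^{2q}$, put $\chi(z)=\sin\langle u,v\rangle$. Oscillating functions of an inner product were used for depth separation by Daniely (2017).

### D.1 Auxiliary results

**Lemma 4.** Let $z$ and $G$ be standard Gaussian vectors, and let $O,O'$ each have $2q$ orthonormal columns, with $q\ge2$.

(a) $\mathbb E\chi=0$ and $0.4\le\mathbb E\chi^2\le0.5$.

(b) $|\mathbb E\,\chi(z)(\langle w,z\rangle+b)_+|\le2^{1-q/2}\|w\|$ for all $w$ and $b$.

(c) $|\mathbb E\,\chi(O^TG)\chi(O'^TG)|\le\frac12\|O^TO'\|_F^2$.

(d) $\mathbb E\big(\chi(O^TG)-\chi(O'^TG)\big)^2\le2\|O-O'\|_F^2$.

*Proof.* (a) Use $\mathbb Ee^{it\langle u,v\rangle}=(1+t^2)^{-q/2}$ at $t=1$ and $t=2$.

(b) Write $w=(w',w'')$. Rotate $u$ and $v$ by the same rotation so that $w'$ and $w''$ lie in the first two coordinates. By (a), we may replace the ReLU by $\omega=(\langle w,z\rangle+b)_+-b_+$, which satisfies $\mathbb E|\omega|\le\|w\|$. Integrating the other $q-2$ coordinate pairs in $\mathbb E[e^{i\langle u,v\rangle}\omega]$ produces the factor $2^{-(q-2)/2}$.

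(c) The function $\chi$ is even and centered, so its normalized Hermite coefficient tensors $T_r$ vanish for $r<2$. The expectation equals $\sum_{r\ge2}\langle T_r,(O^TO')^{\otimes r}T_r\rangle$. Its modulus is at most $\|O^TO'\|_{\rm op}^2\,\mathbb E\chi^2$.

(d) Write $\langle u,v\rangle=z^TQz$, where $Q$ is symmetric and traceless and $\|Q\|_{\rm op}=1/2$. The matrix $A=OQO^T-O'QO'^T$ is traceless and satisfies $\|A\|_F\le\|O-O'\|_F$. Since the sine is 1-Lipschitz, the left side is at most $\mathbb E(G^TAG)^2=2\|A\|_F^2$. ∎

**Lemma 5.** Let $F$ be a composition of at most $L$ maps $z\mapsto Wz_+$ with $\|W\|_F\le1$. For each $\tau>0$ there is a smooth 1-Lipschitz map $F_\tau$ with $\sup\|F-F_\tau\|\le L\tau$ and with second derivative of norm at most $L/\tau$.

*Proof.* The function $\sigma_h(t)=h\log(1+e^{t/h})$ satisfies $|\sigma_h(t)-t_+|\le h$, $|\sigma_h'|\le1$ and $|\sigma_h''|\le1/h$. If $w_s$ are the nonzero columns of $W$, replace $Wz_+$ by $\sum_sw_s\sigma_{\tau\|w_s\|}(z_s)$.

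The new map is 1-Lipschitz, and its error is at most $\tau\sum_s\|w_s\|^2\le\tau$. Its second derivative in directions $e,e'$ has norm at most $\sum_s|e_se_s'|/\tau\le\|e\|\|e'\|/\tau$. Under composition of 1-Lipschitz maps, both the errors and the bounds on second derivatives add. ∎

### D.2 Lower bound on the primal value

Let $\theta$ have type $p\ge3$, and write $f_\theta=\sum_ic_iv_i$ as in Proposition 1(d). Let $W$ consist of the columns of the common first layer that act on the $G$-coordinates of $x$. Then $\|W\|_F\le1$. By homogeneity, conditionally on $\zeta$, each $v=v_i$ has the form
$$\sqrt{6qn}\;v(x)=F(Z(G)),\qquad Z(G)=W_2(WG+b)_+ . \tag{4}$$
Here $\|W_2\|_F\le1$, the vector $b$ depends on $\zeta$, and $F$ is a scalar map as in Lemma 5. The matrix $W$ depends on neither $i$ nor $\zeta$.

**Step 1: a dual variable adapted to $W$.** Let $k=\lfloor n/1000\rfloor$. Let $U$ have as columns $k$ leading right singular vectors of $W$, and put $\Pi=I-UU^T$. Then
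$$\|W\Pi\|_{\rm op}^2\le\frac1{k+1}\le\frac{1000}n. \tag{5}$$
Let $E_j$ be the coordinate embedding of block $j$, so that $E_j^TG=(u_j,v_j)$. The numbers $\ell_j=\|U^TE_j\|_F^2$ sum to $k$. Hence $J=\{j:\ell_j\le0.01\}$ has at least $0.9n$ elements. For $j\in J$, define
$$T_j=(E_j^T\Pi E_j)^{-1/2},\qquad O_j=\Pi E_jT_j,\qquad\text{and put}\quad\Lambda=\sum_{j\in J}\chi(O_j^TG).$$
Each $O_j$ has orthonormal columns, and $\|T_j\|_{\rm op}^2\le2$. Therefore
$$\sum_{j\in J}O_jO_j^T\preceq2\Pi. \tag{6}$$

**Step 2: $\Lambda$ correlates with the label.** For $j\in J$,
$$\|O_j-E_j\|_F^2=2\operatorname{tr}\big(I-(E_j^T\Pi E_j)^{1/2}\big)\le2\ell_j\le0.02 .$$
Lemma 4(a,d) gives $\mathbb E\,\chi(E_j^TG)\chi(O_j^TG)\ge0.4-0.02=0.38$.

For $i\ne j$, we have $E_i^T\Pi E_j=-E_i^TUU^TE_j$. Since $\|UU^T\|_F^2=k$,
$$\sum_{j\in J}\sum_{i\ne j}\|E_i^TO_j\|_F^2\le2k,\qquad\sum_{i,j\in J,\ i\ne j}\|O_i^TO_j\|_F^2\le4k .$$
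Lemma 4(c) now yields
$$\mathbb E[y\Lambda]\ge\frac{0.38\cdot0.9n-k}{\sqrt n}\ge\frac{\sqrt n}3,\qquad\mathbb E\Lambda^2\le\frac n2+2k\le n. \tag{7}$$

**Step 3: $\Lambda$ correlates weakly with every branch.** Fix $\zeta$ and a function of the form (4). By Lemma 5 and (7), replacing $F$ with $F_\tau$ changes $\mathbb E[F(Z)\Lambda]$ by at most $L\tau\sqrt n$.

For $j\in J$, obtain $G^j$ from $G$ by independently resampling its component in the range of $O_j$. Then $z=O_j^TG$ is standard Gaussian and independent of $G^j$, and $G=(I-O_jO_j^T)G^j+O_jz$. Write $Z=Z(G)$ and $Z^j=Z(G^j)$. Taylor's formula gives
$$F_\tau(Z)=F_\tau(Z^j)+\langle\nabla F_\tau(Z^j),Z-Z^j\rangle+e_j,\qquad|e_j|\le\frac L{2\tau}\|Z-Z^j\|^2 .$$

Condition on $G^j$, and let $w_s$ denote the rows of $W$. The first two terms on the right equal a constant plus
$$\sum_s\alpha_s\big(\langle O_j^Tw_s,z\rangle+b_s'\big)_+,\qquad\alpha=W_2^T\nabla F_\tau(Z^j).$$
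By Cauchy–Schwarz, $\sum_s|\alpha_s|\|w_s\|\le1$. Lemma 4(a,b) therefore bounds their correlation with $\chi(z)$ by $2^{1-q/2}$.

For the remainders, let $\mathbf J$ be the Jacobian of $Z$. Almost everywhere, $\mathbf J=W_2\Sigma W$ for a diagonal matrix $\Sigma$ with entries in $\{0,1\}$. The Gaussian Poincaré inequality in the variable $z$ gives $\mathbb E\|Z-Z^j\|^2\le2\mathbb E\|\mathbf JO_j\|_F^2$. By (5) and (6),
$$\sum_{j\in J}\mathbb E|e_j|\le\frac{2L}\tau\mathbb E\|\mathbf J\Pi\|_F^2\le\frac{2L}\tau\|W_2\|_F^2\|W\Pi\|_{\rm op}^2\le\frac{2000L}{\tau n}.$$
Using $|\chi|\le1$ and choosing $\tau=n^{-3/4}$, we obtain
$$|\mathbb E[F(Z)\Lambda]|\le L\tau\sqrt n+n2^{1-q/2}+\frac{2000L}{\tau n}\le Cn^{-1/4}.$$

**Step 4: conclusion.** Average over $\zeta$ and sum over the branches. By (4), this gives $|\mathbb E[f_\theta\Lambda]|\le C\mathsf c(\theta)n^{-3/4}$. Cauchy–Schwarz and (7) give
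$$\sqrt{\mathcal R(f_\theta)}\ge\frac{\mathbb E[(y-f_\theta)\Lambda]}{\sqrt n}\ge\frac13-C\,\mathsf c(\theta)\,n^{-5/4}.$$
Hence $P_p(1/4)\ge cn^{5/4}$.

### D.3 Upper bound on the dual value

Let $T^2=64q/\varepsilon^2$. By Chebyshev's inequality, all coordinates of $u+v$ and $u-v$ lie in $[-T,T]$, except with probability at most $\varepsilon^2/16$. We use the identity
$$\langle u,v\rangle=\tfrac14\big(\|u+v\|^2-\|u-v\|^2\big).$$
Replace each squared coordinate by a piecewise linear interpolant on $[-T,T]$ with error at most $\varepsilon/(2q)$. Replace the sine by a piecewise linear interpolant on $[-qT^2,qT^2]$ with error at most $\varepsilon/4$, extended by constants.

The composition $\tilde\chi$ is bounded by one, and it is within $\varepsilon/2$ of $\chi$ on the above event. Thus $\mathbb E(\tilde\chi-\chi)^2\le\varepsilon^2$. Subtracting the mean of $\tilde\chi$ does not increase this error.

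A piecewise linear function of one variable is a combination of a constant and shifted ReLUs. Hence the centered $\tilde\chi$ is a three-layer network in $(1,u,v)$ whose widths and weights are polynomial in $q/\varepsilon$. One neuron in each hidden layer carries the constant. Each of its branches extends to depth $L$ at no cost, by passing its nonnegative last activation through unit weights.

As a function of $x$, each $\tilde\chi(u_j,v_j)$ therefore has parallel cost at most $\sqrt{6qn}\,(q/\varepsilon)^C$. Put $g=n^{-1/2}\sum_j\tilde\chi(u_j,v_j)$. The errors of different blocks are independent and centered, so $\mathcal R(g)\le\varepsilon^2$. Proposition 1(b) gives $\|g\|_{(2)}\le n(q/\varepsilon)^C$.

### D.4 Proof of Theorem 7

The bounds on $P_p$ and $D$ were proved above. For $N\le n^3$, choose $B$ so that $Bx=\zeta/\sqrt q$. As in Lemma 3(c), the sample is $(2\sqrt{3q},q)$-separated with probability at least $0.99$. Thus $\Gamma$ is polylogarithmic in $n$.

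Theorem 2(a) and Section D.2 give the claim for $p\ge3$. For $p=2$, apply Lemma 1 to the network $g$ of Section D.3. Every parallel $0$-solution satisfies
$$\mathcal R(\hat f)\le\log^{C'}n\,\Big(\varepsilon^2+\frac{n^2(q/\varepsilon)^{C'}}N\Big).$$
Take $\varepsilon^2=\frac12(\log n)^{-C'-1}$. If $N\ge n^2\log^Cn$ with $C$ large enough, the right side is at most $1/\log n$. The total failure probability is at most $0.05$. ∎
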